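\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
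\DeclareMathOperator{\adj}{adj}

\title{Function Space and Local Minima of\\ Multi-Channel Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep linear convolutional networks with several channels, acting on signals of any dimension. Suppose that the number of channels does not decrease with depth and that each hidden layer reduces the size of its input. We prove that, for almost all data, every local minimum of the loss is a regular point of the parametrization, uses all channels, and is nondegenerate up to changes of basis in the channels. Strides larger than one, which give regularity in the single-channel theory, do not suffice. For images with at least two channels, we also allow stride-one layers, and obtain the same conclusion at every local minimum where their determinants do not vanish identically. For all these architectures we determine the dimension of the function space and the generic fiber of the parametrization. As an application, the Jacobians at two constant images determine all filters of a generic nonlinear network of this shape with overlapping filters, up to permuting and rescaling channels.
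\end{abstract}

\section{Introduction}

\emph{Linear networks} are compositions of trainable linear maps. They are the simplest models in which one can separate the effect of a parametrization on training from the effect of the set of representable functions. For dense layers and the squared loss, all local minima are global \cite{BH89,Kaw16}. For other losses, the picture is explained by the distinction between \emph{pure} critical points, which come from the function space, and \emph{spurious} ones, which are created by the parametrization \cite{LvB18,TKB20}.

\emph{Linear convolutional networks (LCNs)} behave differently. With one channel and one-dimensional signals, composing layers amounts to multiplying polynomials. If the strides are one, then training is attracted to degenerate parameters at which different filters share a root \cite{KMMT22}. Our starting point is the theorem of Kohn, Mont\'ufar, Shahverdi and Trager that this attraction disappears when all strides exceed one: for generic data, every nonzero critical point is then a regular point of the parametrization and maps to a smooth interior point of the function space \cite[Theorem 2.12]{KMST24}. Later work counted these critical points \cite{Sha24}, proved convergence of gradient flow \cite{DRT26}, described the generic fibers for higher-dimensional signals \cite{AKR25}, and introduced polynomial activations \cite{SMK24,SMK25,RAS26}. The geometric results in these papers concern a single channel. Networks with several channels have been analyzed from other angles, such as the regularizer induced by two layers \cite{JRG22} or the landscape of very wide networks \cite{NH18}.

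Convolutional networks in use have many channels and usually act on images. It is therefore natural to ask whether the conclusion of \cite{KMST24} is a property of convolutions or only of scalar polynomials in one variable. We answer this question for \emph{pyramidal} architectures. They follow a common design rule \cite{HZRS16}: a layer either keeps the resolution and the number of channels, or lowers the resolution and raises the number of channels by a smaller factor. Our findings are as follows.
\begin{itemize}
\item If every hidden layer compresses its input, then for almost all data all local minima are regular and nondegenerate modulo symmetry (Theorem~\ref{thm:minima}). This holds for any depth, any signal dimension, and a large class of losses.
\item Compression cannot be replaced by a condition on the strides alone (Example~\ref{ex:fold}).
\item For images with at least two channels, invertible stride-one layers do not create degenerate local minima either (Theorem~\ref{thm:minima}). In particular, the attraction to shared roots found in \cite{KMMT22} does not persist in this setting.
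\item A generic function determines all layers up to changes of basis in the channels (Theorem~\ref{thm:dim}). This yields an identifiability theorem for nonlinear networks that needs only two Jacobians, at any depth (Theorem~\ref{thm:nonlinear}).
\end{itemize}

The proof in \cite{KMST24} lists the critical points of the parametrization and bounds the dimension of their normal spaces. For products of matrix polynomials in several variables no such list is available, and the fibers can be large. We proceed without one. We show that, at a local minimum for generic data, every first-order change of the end-to-end filter arises by applying a derivation of the field $\CC$ to its coefficients. Every algebraic relation satisfied by that filter can then be differentiated in every direction. The relations that express a degeneracy turn out to be incompatible with this.

Several ingredients come from elsewhere. Moving a local minimum inside its fiber is a familiar device for dense networks \cite{LvB18,TKB20}. Dimension counts for normal vectors appear in \cite[Section 7]{KMST24} and in generic semialgebraic optimization \cite{DIL16}. Detecting algebraic dependence with derivations is classical; see \cite{Ax71}. Polyphase matrices and the uniqueness of their coprime factors are standard in blind system identification \cite{ALM97}.

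Section~\ref{sec:main} contains the statements. In Section~\ref{sec:tight} we introduce the condition on derivations, and in Section~\ref{sec:crit} we show that it forces regularity. We treat the function space in Section~\ref{sec:fibers}, the loss in Section~\ref{sec:opt}, and nonlinear networks in Section~\ref{sec:nonlinear}.

\section{Main results}\label{sec:main}

A signal with $c$ channels is an array of row vectors in $\RR^c$, indexed by a box in $\mathbb Z^D$. A convolution of filter size $k$ and stride $s$, with $c'$ output channels, is the map
\[
\alpha(\mathtt x)[i]=\sum_{j\in\{0,\dots,k-1\}^D}\mathtt x[si+j]\,w[j],\qquad w[j]\in\RR^{c\times c'}.
\]
We identify its filter with the matrix polynomial $A(z)=\sum_j w[j]z^j$ in $z=(z_1,\dots,z_D)$. For an integer $S$ we write $z^S=(z_1^S,\dots,z_D^S)$.

An \emph{architecture} consists of channel numbers $\bm c=(c_0,\dots,c_L)$, filter sizes $\bm k=(k_1,\dots,k_L)$ with $k_l\ge2$, and strides $\bm s=(s_1,\dots,s_L)$. Put $S_l:=s_1\cdots s_{l-1}$. The composition of layers with filters $\theta=(A_1,\dots,A_L)$ is a convolution with filter
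\[
\mu(\theta):=A_1(z^{S_1})\,A_2(z^{S_2})\cdots A_L(z^{S_L}).
\]
This filter has size $k=1+\sum_l(k_l-1)S_l$, so it lies in a real vector space $\cV$ of dimension $c_0c_Lk^D$. The \emph{function space} is the image $\cM\subseteq\cV$ of $\mu$, and $\overline\cM$ is its Zariski closure. A parameter $\theta$ is \emph{regular} if $\rank d_\theta\mu=\dim\cM$.

\begin{definition}\label{def:pyr}
A layer $l<L$ is
\begin{itemize}
\item \emph{compressing} if $c_l<\min(k_l,s_l)^D\,c_{l-1}$;
\item \emph{plain} if $s_l=1$, $c_l=c_{l-1}\ge2$, and $D\ge2$.
\end{itemize}
An architecture is \emph{pyramidal} if $c_1\le\dots\le c_L$ and every layer $l<L$ is compressing or plain.
\end{definition}

When $k_l\ge s_l$, a layer is compressing if it has fewer outputs than inputs, ignoring the border of the signal. With a single channel, this just says that $s_l>1$. Thus the reduced architectures of \cite{KMST24} are pyramidal.

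The map $\mu$ is invariant under the group $\cG:=\prod_{l=1}^{L-1}\mathrm{GL}_{c_l}(\RR)$, which acts by $A_l\mapsto g_{l-1}^{-1}A_lg_l$, where $g_0$ and $g_L$ are identity matrices. Generically there is no other ambiguity.

\begin{theorem}\label{thm:dim}
For a pyramidal architecture,
\[
\dim\cM=\sum_{l=1}^L k_l^D\,c_{l-1}c_l-\sum_{l=1}^{L-1}c_l^2 .
\]
For almost all $\theta$, the fiber $\mu^{-1}(\mu(\theta))$ is the orbit $\cG\cdot\theta$.
\end{theorem}

Throughout, ``almost all'' refers to Lebesgue measure. For one channel, the generic fibers were found in \cite[Corollary 5.4]{KMST24} and \cite{AKR25}. In that case stride-one layers of equal size can be exchanged, so the condition $c_l\ge2$ for plain layers is needed.

\begin{example}
Take $D=2$, filters of size $3\times3$, channels $\bm c=(3,8,8,16,16,32)$ and strides $\bm s=(2,1,2,1,1)$. Layers $1$ and $3$ are compressing, and layers $2$ and $4$ are plain. There are $8856$ parameters. The function space has dimension $8216$ and lies in a space of dimension $69984$.
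\end{example}

We now turn to training. For a function $\ell\colon\cV\to\RR$ of class $C^2$ and a vector $u\in\cV$, consider
\[
\cL_u(\theta):=\ell(\mu(\theta))-\langle u,\mu(\theta)\rangle .
\]
The squared loss has this form. Indeed, let $\chi$ be the linear map that sends a filter $W\in\cV$ to its outputs on the training inputs, and let $\mathtt y$ be the vector of labels. Then
\[
\|\chi(W)-\mathtt y\|^2=\|\chi(W)\|^2-\langle2\chi^\top\mathtt y,W\rangle+\|\mathtt y\|^2 .
\]
The map $\chi$ is injective for almost all collections of at least $c_0k^D$ inputs, since one patch from each input then gives a spanning set of $\RR^{c_0k^D}$. Whenever $\chi$ is injective, a statement about almost all $u$ holds for almost all labels. The same applies to the logistic loss with labels in $(0,1)$.

\begin{theorem}\label{thm:minima}
Fix a pyramidal architecture and a function $\ell$ of class $C^2$. For almost all $u\in\cV$, each local minimum $\theta$ of $\cL_u$ is of one of two types.
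\begin{enumerate}
\item The parameter $\theta$ is regular, and $\mu(\theta)$ is a smooth point of $\overline\cM$ in the relative interior of $\cM$. The fiber over $\mu(\theta)$ is the orbit $\cG\cdot\theta$, and the kernel of the Hessian of $\cL_u$ at $\theta$ is the tangent space of this orbit.
\item There is a plain layer $l\ge2$ for which $\det A_l$ is the zero polynomial.
\end{enumerate}
In particular, if all layers $l<L$ are compressing, then every local minimum is of the first type. For the squared loss, the local minima of the first type form finitely many orbits.
\end{theorem}

Thus a local minimum of the first type is pure: it comes from a nondegenerate local minimum of the loss on the function space.

\begin{remark}
With several channels, the theorem cannot be extended to all nonzero critical points. If we pad a critical point of a narrower network with channels whose incoming and outgoing filters vanish, we obtain a critical point of the full network. In the terminology of \cite{SMK25}, such subnetworks are critically exposed. They are not regular, so Theorem~\ref{thm:minima} shows that in a compressing network they are never local minima for generic data.
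\end{remark}

The next example shows that the inequality defining a compressing layer must be strict.

\begin{example}\label{ex:fold}
Let $D=1$, $\bm c=(1,2,2)$, $\bm k=(4,2)$ and $s_1=2$, so that $c_1=s_1c_0$. Separating the even and odd coefficients of the first filter identifies $\mu$ with the product $(A,B)\mapsto AB$ of two $2\times2$ matrices of degree at most one. Here $\dim\cV=12$. Let $\theta_0$ be given by $A=\diag(z,z-1)$ and $B=\diag(z,z+1)$. Solving $\dot AB+A\dot B=0$ entry by entry gives $\rank d_{\theta_0}\mu=11$, while the rank is $12$ for generic diagonal matrices.

Near $\theta_0$, the polynomials $\det A$ and $\det B$ have simple real roots $\rho_1$ and $\rho_2$ close to zero. The kernel vector $\dot A_{11}=1$, $\dot B_{11}=-1$ is transversal to the hypersurface $\Sigma=\{\rho_1=\rho_2\}$. Hence $\mu|_\Sigma$ also has rank $11$ at $\theta_0$. For $W$ near $W_0=\mu(\theta_0)$, let $q(W)$ be the squared difference of the two small roots of $\det W$. This function is analytic, and its gradient is nonzero because adding $\varepsilon$ to the first entry of $W_0$ gives $q=-4\varepsilon$. We have $q\circ\mu=(\rho_1-\rho_2)^2\ge0$. So the points of $\Sigma$ are not regular, and their images cover a neighborhood of $W_0$ in $\{q=0\}$.

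Suppose that the least squares solution in $\cV$ is close to $W_0$ and has $q<0$. Its nearest point in $\{q\ge0\}$, for the norm $\|\chi(\cdot)\|$, is then $\mu(\theta)$ for some $\theta\in\Sigma$, and $\theta$ is a local minimum. Thus non-regular local minima occur for an open set of labels, although the stride is two. The same matrices, read as a network with $\bm c=(2,2,2)$ and stride one, show that plain layers require $D\ge2$.
\end{example}

\begin{remark}
We do not know whether local minima of the second type occur for a set of data of positive measure. The theorem also does not assert that the infimum of the loss is attained. Finally, Definition~\ref{def:pyr} excludes hidden layers that enlarge their input, and final layers that reduce the number of channels.
\end{remark}

Our last result concerns nonlinear networks. We add a bias to each channel of each layer, and apply an activation function $\sigma$ entrywise after each layer $l<L$. A signal is \emph{constant} if all its entries are the same vector, as in an image of a single color.

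\begin{theorem}\label{thm:nonlinear}
Fix a pyramidal architecture with $k_l>s_l$ for $1<l<L$, a real analytic non-affine function $\sigma\colon\RR\to\RR$, and two distinct constant inputs. For almost all filters and biases, the Jacobians of the network at these two inputs determine the filters up to permuting and rescaling channels.

More precisely, suppose that a second network of the same architecture, with any biases and any differentiable activation, has the same two Jacobians. Then its filters are $g_{l-1}^{-1}A_lg_l'$, where $g_0$ and $g_L'$ are identity matrices and, for $0<l<L$, the matrices $g_l$ and $g_l'$ are monomial with the same underlying permutation.
\end{theorem}

For comparison, recovery from gradients was studied for networks with one hidden layer in \cite{MSDH19}, where the number of query points grows with the width. The extraction attack of \cite{ADFM26} on deep networks with smooth activations uses derivatives of higher order.

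\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$W=\mu(\theta)$ & end-to-end filter\\
$V_l,\ B_l$ & products of the layers $\le l$ and $>l$, so that $W=V_lB_l$\\
$K_l$ & the field $\CC(z^{S_{l+1}})$, for $0\le l<L$\\
$\rk_l$ & dimension of the $K_l$-span of the columns of a matrix\\
$\td(P)$ & transcendence degree over $\QQ$ of the coefficients of $P$\\
$T(P)$ & space of all $\delta P$, for derivations $\delta$ of $\CC$\\
\bottomrule
\end{tabular}
\caption{Notation used in the proofs.}
\end{table}

\section{Tight parameters}\label{sec:tight}

A \emph{derivation} of $\CC$ is an additive map $\delta\colon\CC\to\CC$ that satisfies the Leibniz rule. We use the following standard facts \cite[Chapter VIII, \S5]{Lan02}. A derivation from a subfield of $\CC$ to $\CC$ extends to all of $\CC$, and the values of the extension can be prescribed on elements that are algebraically independent over the subfield. For a finite tuple $P$ of complex numbers, the complex vector space
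\[
T(P):=\{\delta P:\ \delta\text{ is a derivation of }\CC\}
\]
has dimension $\td(P)$, the transcendence degree of $\QQ(P)$ over $\QQ$. We use this notation for matrix polynomials, viewed as tuples of coefficients.

A derivation acts on polynomials coefficientwise, and on $\CC(z)$ by the quotient rule. It preserves degree bounds and the subfields $\CC(z^S)$. For an irreducible polynomial $p$, it also preserves the discrete valuation ring $\cO_p$ of rational functions with no pole along $p$. Consequently, if $m/t^e$ is a unit of $\cO_p$, then
\begin{equation}\label{eq:log}
\frac{\delta m}{m}\equiv e\,\frac{\delta t}{t}\pmod{\cO_p}.
\end{equation}

From now on we extend differentials to complex tangent vectors. A \emph{variation} of a matrix polynomial is a complex matrix polynomial with the same size and degree bounds. Constant matrices are always variations. Since $\mu$ has rational coefficients, $W=\mu(\theta)$ satisfies $\delta W=d_\theta\mu(\delta\theta)$. Hence
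\begin{equation}\label{eq:chain}
T(W)=d_\theta\mu\,(T(\theta))\subseteq\im d_\theta\mu .
\end{equation}

\begin{definition}
A real parameter $\theta$ with $\mu(\theta)=W$ is \emph{tight} if $\im d_{\theta'}\mu=T(W)$ for all $\theta'$ in a neighborhood of $\theta$ in the real fiber $\mu^{-1}(W)$.
\end{definition}

Tightness is invariant under $\cG$ and is an open condition in each fiber. In Section~\ref{sec:opt} we prove that local minima are tight for almost all data.

\begin{lemma}\label{lem:basic}
Let $W=\mu(\theta)$.
\begin{enumerate}
\item[a)] If $\td(W)=\dim\cM$, then every point of $\mu^{-1}(W)$ is tight. This is the case when the entries of $\theta$ are algebraically independent over $\QQ$.
\item[b)] The orbit $\cG\cdot\theta$ contains a point $\theta'$ such that $T(\theta')$ contains the tangent space of the orbit at $\theta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximal rank of $d\mu$ is $\dim\cM$, so the first claim follows from \eqref{eq:chain}. If the entries of $\theta$ are algebraically independent, then $d_\theta\mu$ has maximal rank and $T(\theta)$ is the whole tangent space. So $\td(W)=\dim\cM$ by \eqref{eq:chain}. For b), take $\theta'=g\cdot\theta$, where the entries of $g$ are algebraically independent over $\QQ(\theta)$. There are derivations with $\delta\theta=0$ and $\delta g$ arbitrary.
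\end{proof}

We use two operations that only rearrange coefficients, and therefore preserve tightness.

\medskip\noindent\emph{Unfolding.}
Write $W(z)=A_1(z)B(z^{s_1})$, where $B$ is the end-to-end filter of the layers $2,\dots,L$. Decompose $A_1(z)=\sum_jz^jA^{(j)}(z^{s_1})$, with $j\in\{0,\dots,\min(k_1,s_1)-1\}^D$. Stack the matrices $A^{(j)}$ into a matrix $A$ with $c_1$ columns and
\[
n:=\min(k_1,s_1)^Dc_0
\]
rows. The coefficients of $W$ are those of $AB$, possibly together with entries that vanish for all parameters. We may therefore replace $A_1$ by $A$, the stride $s_1$ by $1$, and $W$ by $AB$. The degree bounds of the first layer now depend on the row and on the variable. We have $n>c_1$ if the first layer is compressing. If it is plain, then nothing has changed and $n=c_1$.

\medskip\noindent\emph{Reversal.}
In every filter, substitute $z^{-1}$ for $z$ and multiply each row by the monomial given by its degree bounds. This reverses the coefficients of $W$ in the same way. A rational function that is polynomial both in $z$ and in $z^{-1}$ is constant. To prove that a matrix is constant, we will show that it is polynomial and then apply the same argument to the reversed network.

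\section{Critical points of the parametrization}\label{sec:crit}

The aim of this section is to show that tight parameters are not critical points of $\mu$, provided that the plain layers have nonzero determinant. The architecture is pyramidal. We set
\[
V_l:=A_1(z^{S_1})\cdots A_l(z^{S_l}),\qquad B_l:=A_{l+1}(z^{S_{l+1}})\cdots A_L(z^{S_L}),
\]
where $V_0$ and $B_L$ are identity matrices. For $l<L$, the entries of $B_l$ lie in $K_l:=\CC(z^{S_{l+1}})$. For a matrix $X$ over $K_0=\CC(z)$, let $\rk_lX$ be the dimension of the $K_l$-span of its columns. Then $\rank X=\rk_0X\le\rk_1X\le\cdots$.

In the next four lemmas we assume that $L\ge2$ and that the network has been unfolded. Thus $W=AB$, where $A=V_1$ has $n$ rows and $B=B_1$, and $K_1=K_0$.

\begin{lemma}\label{lem:first}
Let $\theta$ be tight and $\rank W<n$.
\begin{enumerate}
\item[a)] There are polynomials $\nu_1,\dots,\nu_n$ with greatest common divisor one, and polynomial matrices $Y_i$, such that $\nu_iB=Y_iW$ for all $i$.
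\item[b)] Suppose that $\rank W=c_1$. If $A'$ is a variation of $A$ whose columns lie in the $K_0$-span of the columns of $A$, then $A'=A\xi$ for a constant matrix $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a polynomial row vector $\nu$ with coprime entries and $\nu W=0$. For each matrix unit $E$, there is a derivation with $\delta W=EB$. Applying it to $\nu W=0$ gives $\nu EB=-(\delta\nu)W$. As $E$ varies, the left side runs through all rows of all matrices $\nu_iB$. This proves a).

In b), the matrix $B$ has full row rank, so a) gives $Y_iA=\nu_iI$. Write $A'=A\xi$ with $\xi$ rational. Then $\nu_i\xi=Y_iA'$ is polynomial for all $i$. So $\xi$ is polynomial, and it is constant by reversal.
\end{proof}

The next lemma turns a rank deficiency over a function field into an unused channel. The polynomials $t$ in its proof play the role of the hyperroots in \cite{KMST24}.

\begin{lemma}\label{lem:projection}
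Let $\theta$ be tight and $1\le l<L$, with $l=1$ or $s_l\ge2$. Suppose that
\[
\rk_lV_l=\rank B_l=\rank W=:r<n .
\]
Then $K_l^{c_l}=\im B_l\oplus\ker V_l$, and the projection $\Pi$ onto the first summand is a constant real matrix.
\end{lemma}

\begin{proof}
The two subspaces have dimensions $r$ and $c_l-r$. They meet trivially because $\rk_l(V_lB_l)\ge r$. Since $\rank V_l=r$, the same decomposition holds over $K_0$. The matrix $\Pi$ has real coefficients, as do $V_l$ and $B_l$. By reversal, it suffices to prove that $\Pi$ is polynomial. We may assume that $r\ge1$.

Let $l=1$. In the notation of Lemma~\ref{lem:first}, we have $\nu_i\Pi=Y_iA$, since the two sides agree on $\im B$ and vanish on $\ker A$. Hence $\Pi$ is polynomial.

Now let $l\ge2$. Fix an invertible $r\times r$ submatrix of $W$, with determinant $m$. Pad its inverse with zeros to obtain a matrix $W^-$ with $WW^-W=W$. Jacobi's formula gives $\delta m/m=\tr(W^-\delta W)$ for every derivation. Put $H:=B_lW^-V_{l-1}$. Since $\ker W=\ker B_l$, we have $B_lW^-W=B_l$, and therefore
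\begin{equation}\label{eq:HA}
H\,A_l(z^{S_l})=B_lW^-V_l=\Pi .
\end{equation}
In particular, $m\Pi$ is polynomial. Let $h$ be an entry of $H$. We apply tightness to the variations $E$ and $z_1E$ of $A_l$, where $E$ is the matrix unit with $\tr(HE)=h$. This gives derivations $\delta_0,\delta_1$ such that
\begin{equation}\label{eq:two}
\delta_0m/m=h,\qquad \delta_1m/m=z_1^{S_l}h .
\end{equation}

Write $S=S_{l+1}$. Suppose that an irreducible element $t$ of the ring $\CC[z^S]$ divides the reduced denominator of an entry of $\Pi$. Then $\Pi$ has a pole along every irreducible factor $p$ of $t$ in $\CC[z]$, and so every such $p$ divides $m$. We show that $h\in\cO_p$. As $h$ is arbitrary, this contradicts \eqref{eq:HA}.

If $t$ is a scalar multiple of some $z_d^S$, we may take $p=z_d$. Then $h\in\cO_p$ follows from \eqref{eq:log}, because $\delta_0z_d=0$. Otherwise no variable divides $t$. Since $z\mapsto z^S$ is unramified on $(\CC^*)^D$, the polynomial $t$ is squarefree in $\CC[z]$. For each factor $p$, there is thus an integer $e\ge1$ such that $m/t^e$ is a unit of $\cO_p$. By \eqref{eq:log} and \eqref{eq:two}, $p$ divides $\delta_1t-z_1^{S_l}\delta_0t$. This holds for all factors, so
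\[
t\ \text{ divides }\ \delta_1t-z_1^{S_l}\,\delta_0t .
\]
The polynomials $t,\delta_0t,\delta_1t$ lie in $\CC[z^S]$. Since $0<S_l<S$, the monomials $1$ and $z_1^{S_l}$ belong to a basis of the free $\CC[z^S]$-module $\CC[z]$. Hence $t$ divides $\delta_0t$. Now \eqref{eq:log} and \eqref{eq:two} give $h\in\cO_p$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\theta$ be tight, with $\det A_l\ne0$ for every plain layer $l\ge2$. Then $\rank W=c_1$.
\end{lemma}

\begin{proof}
Suppose that $r:=\rank W<c_1$. Then $r<n$, and $r<c_l$ for all $l\ge1$. Consider the condition
\begin{equation}\tag{$*_l$}
\rk_lW=r<\rk_lV_l .
\end{equation}
It holds for $l=0$. We claim that $(*_{l-1})$ implies $\rank B_l=r$. We also claim that, if $l<L$, then $(*_l)$ holds after a change of $\theta$ that preserves $W$ and the hypotheses of the lemma. Together these claims give $c_L=\rank B_L=r$, a contradiction.

Assume $(*_{l-1})$, and let $F$ be the $K_{l-1}$-span of the columns of $W$. Some column $v$ of $V_{l-1}$ lies outside $F$. Let $\kappa\in K_{l-1}^{c_L}$ satisfy $W\kappa=0$. Every derivation gives $(\delta W)\kappa=-W\delta\kappa\in F$. By tightness, $V_{l-1}EB_l\kappa\in F$ for all matrix units $E$. So each entry of $B_l\kappa$ multiplies $v$ into $F$, which forces $B_l\kappa=0$. Hence $\rank B_l=r$. For $l<L$, this also gives $\rk_lW=r$.

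Let $l<L$. If $\rk_lV_l>r$, then $(*_l)$ holds. This is the case for a plain layer $l\ge2$, because then $K_l=K_{l-1}$ and $A_l(z^{S_l})$ is invertible over this field. So assume that $\rk_lV_l=r$. Then either $l=1$, or layer $l$ is compressing with $c_l\ge c_{l-1}$, in which case $s_l\ge2$. By Lemma~\ref{lem:projection}, the projection $\Pi$ is constant and real. Choose a real vector $x\ne0$ with $\Pi x=0$, and a real constant matrix $E$ with $V_{l-1}Ex=v$. Replace $A_l$ by
\[
A_l+\varepsilon E(I-\Pi).
\]
This does not change $W$, since $(I-\Pi)B_l=0$. For small $\varepsilon\ne0$ the new parameter is tight, and it satisfies $V_lx=\varepsilon v\notin F$. The $K_l$-span of the columns of $V_l$ now contains $v$ as well as the columns of $W$. Thus $(*_l)$ holds.
\end{proof}

We now show that a plain layer cannot share a factor with the rest of the network. We use twice the following observation. If an element of a field extension of $\CC$ multiplies a nonzero finite-dimensional $\CC$-subspace into itself, then it lies in $\CC$, because this multiplication has an eigenvector.

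\begin{lemma}\label{lem:plain}
Let the first layer be plain, let $\theta$ be tight, and suppose that $\rank W=c:=c_1$. Then $\det A$ is squarefree. Modulo each of its irreducible factors, $A$ and $W$ have rank $c-1$, and $B$ has rank $c$.
\end{lemma}

\begin{proof}
Let $a=k_1-1$. For $b\in\mathbb N^D$, let $R_b$ be the space of complex polynomials of degree at most $b_d$ in $z_d$. We also write $a$ for $(a,\dots,a)$. For each variation $\dot A\in R_a^{c\times c}$, choose a derivation with $\delta W=\dot AB$, and put $Y:=\dot A-\delta A$. Then $YB=A\,\delta B$.

\smallskip\noindent\emph{Step 1: the structure along a factor.}
Let $f$ be an irreducible factor of $\det A$, let $\cO=\cO_f$, and let $\Bbbk$ be its residue field. Take a Smith normal form $W=U\Delta U'$ over $\cO$, where $\Delta$ has diagonal entries $f^{e_1},\dots,f^{e_c}$. The entry $(j,j)$ of $U^{-1}(\delta W)U'^{-1}$ is congruent to $e_jf^{e_j-1}\delta f$ modulo $f^{e_j}\cO$. Since $\delta W=\dot AA^{-1}W$, we get
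\begin{equation}\label{eq:diag}
(U^{-1}\dot AA^{-1}U)_{jj}\equiv e_j\,\delta f/f\pmod{\cO}\qquad\text{for all }j.
\end{equation}
The matrices $U^{-1}\dot A$ generate the $\cO$-module $\cO^{c\times c}$. So for each $X\in\cO^{c\times c}$ there is $\lambda\in\cO$ with $(XA^{-1}U)_{jj}\equiv e_j\lambda/f$ for all $j$. If $X$ is the matrix unit $E_{ji}$, then the diagonal of $XA^{-1}U$ has $(A^{-1}U)_{ij}$ in position $j$ and zeros elsewhere. It follows that $fA^{-1}$ has entries in $\cO$. Some entry $(A^{-1}U)_{ij}$ has a pole. For this entry $\lambda$ is a unit, $e:=e_j\ge1$, and all other exponents vanish.

Thus $W$ and $A$ have rank $c-1$ over $\Bbbk$, and $f$ divides $\det A$ exactly once. Over $\Bbbk$ we can write $fA^{-1}=xy$, where the column $x$ spans the kernel of $A$ and the row $y$ spans its left kernel. Summing \eqref{eq:diag} over $j$ gives $y\dot Ax=e\,\delta f$. Applying \eqref{eq:log} to $\det A$ gives $y(\delta A)x=\delta f$. Therefore, over $\Bbbk$,
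\begin{equation}\label{eq:three}
y\dot Ax=e\,\delta f,\qquad yYx=(1-1/e)\,y\dot Ax,\qquad yYB=0 .
\end{equation}
Since $A$ and $AB$ have the same rank over $\Bbbk$, the vector $x$ and the columns of $B$ span $\Bbbk^c$.

We record a consequence. If $\tr(A^{-1}\dot A)=0$, then $y\dot Ax=0$, and \eqref{eq:three} gives $yY=0$. So $A^{-1}Y$ has no pole along $f$. This holds for every $f$, and also for the reversed network with the same derivation. Hence
\begin{equation}\label{eq:traceless}
\tr(A^{-1}\dot A)=0\quad\Longrightarrow\quad Y=A\xi\ \text{ for a constant matrix }\xi .
\end{equation}

The smallest order of vanishing along $f$ of a maximal minor of $B$ is $e-1$. It remains to prove that $e=1$. We assume that $e\ge2$.

\smallskip\noindent\emph{Step 2: the vectors $x$ and $y$ are constant.}
Now $B$ has rank $c-1$ over $\Bbbk$. Let $\beta$ span its left kernel, with $\beta x=1$. By \eqref{eq:three},
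\[
yY=(1-1/e)\,y\dot A\,(x\beta).
\]
Put $\cU:=yR_a^c\subseteq\Bbbk$. As $\dot A$ varies, $y\dot A$ runs through all rows with entries in $\cU$, and $yY$ is again such a row. So every entry of $x\beta$ multiplies $\cU$ into itself and is constant. After rescaling $x$ and $y$ by inverse factors, we may assume that $x\in\CC^c$. Then $Ax=fx'$ for a nonzero polynomial vector $x'$. In particular, the multidegree $b$ of $f$ satisfies $b\le a$.

Let bars denote images in $\Bbbk$. Every vector in $R_a^c$ is of the form $\dot Ax$, and $\delta f\in R_b$. So the first equation of \eqref{eq:three} gives
\[
y_j\bar R_a\subseteq\cU\subseteq\bar R_b\subseteq\bar R_a\qquad\text{for all }j.
\]
It follows that $y$ is constant. As $y\ne0$, it also follows that $\bar R_a=\bar R_b$, that is,
\[
\dim R_a-\dim R_{a-b}=\dim R_b-1 .
\]
The lattice boxes $[0,b]$ and $[b,a]$ meet in one point, so this equation says that they cover $[0,a]$. We have $b\neq0$ and $D\ge2$. If $b\ne a$, there are distinct indices $d,d'$ with $b_d<a$ and $b_{d'}>0$. The point with coordinate $a$ in position $d$ and zeros elsewhere then lies in neither box. Hence $b=a$.

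\smallskip\noindent\emph{Step 3: the contradiction.}
Since $b=a$, the vector $x'$ is constant, and $yA=fy'$ for a constant row $y'$. Reducing $fA^{-1}x'=x$ modulo $f$ gives $yx'=1$, and therefore $y'x=1$. Let $v\in R_a^c$ satisfy $yv=0$ as a polynomial, and take $\dot A=vy'$. Then $\tr(A^{-1}\dot A)=yv/f=0$. By \eqref{eq:traceless},
\[
v=\dot Ax=A\xi x+\delta(Ax)-A\,\delta x=A(\xi x-\delta x)+f\,\delta x'+(\delta f)\,x' .
\]
The projection $I-x'y$ fixes $v$, and it kills $x'$ and $Ax$. So $v$ lies in the space $(I-x'y)(A\CC^c+f\CC^c)$, which has dimension at most $2(c-1)$. But the admissible vectors $v$ form a space of dimension $(c-1)(a+1)^D\ge4(c-1)$. This is impossible, since $c\ge2$.
\end{proof}

We return to the original network and remove its layers one at a time.

\begin{proposition}\label{prop:regular}
Let $\theta$ be tight, with $\det A_l\ne0$ for every plain layer $l\ge2$. Then $\ker d_\theta\mu$ is the tangent space of $\cG\cdot\theta$ and has dimension $\sum_{l=1}^{L-1}c_l^2$. Moreover, $\rk_lW=c_l$ for $1\le l<L$.
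\end{proposition}

\begin{proof}
We use induction on $L$. The case $L=1$ is trivial. By Lemma~\ref{lem:basic}b), we may assume that $T(\theta)$ contains the tangent space of the orbit. Unfold the network. Our assumption implies that $\xi B\in T(B)$ for every constant matrix $\xi$. By Lemma~\ref{lem:rank}, both $A$ and $B$ have rank $c_1$. We claim that, for all variations $\dot A$ and $\dot B$,
\begin{equation}\label{eq:kernel}
\dot AB+A\dot B=0\quad\Longrightarrow\quad\dot A=A\xi,\ \ \dot B=-\xi B\ \text{ for a unique constant matrix }\xi .
\end{equation}
The rank conditions give a unique rational matrix $\xi$ with these properties. If the first layer is compressing, then $\xi$ is constant by Lemma~\ref{lem:first}b). If it is plain, then $\xi=A^{-1}\dot A$ can have poles only along factors $f$ of $\det A$. By Lemma~\ref{lem:plain}, $B$ has a right inverse over $\cO_f$, so $\xi B=-\dot B$ excludes such a pole. Thus $\xi$ is polynomial, and it is constant by reversal.

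The layers $2,\dots,L$ form a pyramidal architecture. We check that $(A_2,\dots,A_L)$ is tight for it. Let $\dot B$ lie in the image of the differential of its parametrization, at a nearby parameter with the same product $B$. Since $\theta$ is tight, there is a derivation with $A\dot B=\delta W=(\delta A)B+A\,\delta B$. By \eqref{eq:kernel}, $\dot B=\delta B+\xi B$ for a constant matrix $\xi$. So $\dot B\in T(B)$, as required.

By \eqref{eq:kernel}, every vector in $\ker d_\theta\mu$ is uniquely the sum of an infinitesimal change of basis $\xi$ in the first hidden layer and a kernel vector of the shorter network. The first assertion follows by induction. For the second, $A$ has full column rank. So, in the original variables, the columns of $W$ and of $B(z^{s_1})$ satisfy the same $K_l$-linear relations for each $l\ge1$. This gives $\r k_1W=c_1$, and the remaining equalities follow by induction.
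\end{proof}

\section{The function space and the generic fiber}\label{sec:fibers}

A parameter with algebraically independent entries is tight and regular, and its plain layers have nonzero determinant. So Proposition~\ref{prop:regular} already gives the dimension formula in Theorem~\ref{thm:dim}. It also follows that every $\theta$ as in that proposition is regular, with
\begin{equation}\label{eq:td}
\td(W)=\rank d_\theta\mu=\dim\cM .
\end{equation}

\begin{proposition}\label{prop:fiber}
If $\theta$ satisfies the hypotheses of Proposition~\ref{prop:regular}, then $\mu^{-1}(W)=\cG\cdot\theta$.
\end{proposition}

\begin{proof}
We use induction on $L$, and assume that $L\ge2$. Let $\mu(\theta')=W$. By \eqref{eq:td} and Lemma~\ref{lem:basic}a), $\theta'$ is tight. For a plain layer $l$, we have $c_l=\rk_lW\le\rank A'_l$. So $\theta'$ satisfies the same hypotheses as $\theta$.

Move both parameters in their orbits as in Lemma~\ref{lem:basic}b). Then $T(\theta)$ contains the kernel of $d_\theta\mu$ and maps onto its image, so it is the whole tangent space. Thus the entries of $\theta$ are algebraically independent. The same holds for $\theta'$. Unfold the network and write $W=AB=A'B'$. It suffices to prove that $A'=Ag$ for a constant matrix $g$. Indeed, $g$ is then real and invertible, $gB'=B$, and the induction hypothesis applies to the layers $2,\dots,L$. If the first layer is compressing, Lemma~\ref{lem:first}b) provides $g$.

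Let the first layer be plain, and use the notation of Lemma~\ref{lem:plain}. The polynomials $f=\det A$ and $f'=\det A'$ are squarefree and have degree $ca$ in each variable. They are also irreducible. To see this, note that $\{f=0\}$ is the projection of
\[
\{(z,x)\in(\PP^1)^D\times\PP^{c-1}:A(z)x=0\}.
\]
This variety is cut out by $c$ generic members of a very ample linear system and has dimension $D-1\ge1$. By Bertini's theorem it is irreducible.

Suppose that $f'$ is proportional to $f$. By Lemma~\ref{lem:plain}, the matrices $A$, $W$ and $A'$ have the same column space modulo $f$. So $f$ divides $\adj(A)A'$. Comparing degrees shows that $A^{-1}A'$ is constant, and we are done.

It remains to exclude that $f$ and $f'$ are coprime. In that case, $A$ is invertible over the function field $\Bbbk$ of $\{f'=0\}$. Over $\Bbbk$, the matrices $W$ and $A'$ have the same one-dimensional left kernel. So the left kernel of $B$ is spanned by a single row $\beta$, and $\beta A^{-1}A'=0$. For $X\in R_a^{c\times c}$, consider the $\CC$-linear map
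\[
\Phi_X\colon R_a^c\to\Bbbk,\qquad v\mapsto\beta\adj(X)\,v .
\]
The kernel of $\Phi_A$ contains the $c$ columns of $A'$. Since $f'$ divides a nonzero minor of $B$, both $f'$ and $\beta$ can be rescaled so that they are defined over the algebraic closure of $\QQ(B)$. The coefficients of $A$ are algebraically independent over this field. As $\dim\ker\Phi_X\ge c$ is a Zariski closed condition on $X$, it therefore holds for every $X$.

Choose a constant invertible matrix $h$ such that all entries of $\beta'=\beta h^{-1}$ are nonzero. Let $C$ be the normalization of the closure of $\{f'=0\}$ in $(\PP^1)^D$. The linear system $R_a$ has no base points on $C$. So we can choose $q_1,\dots,q_c\in R_a$ whose divisors on $C$ share no component with each other or with the zeros and poles of the $\beta'_j$. Take $X=\diag(q_1,\dots,q_c)\,h$. A vector $v\in\ker\Phi_X$ satisfies
\[
\sum_j\beta'_j\,v_j/q_j=0\quad\text{on }C.
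\]
A pole of one of the functions $v_j/q_j$ could not cancel in this sum. So these functions have no poles, and they are constants $\lambda_j$. Since $f'$ has degree $ca>a$, we get $v_j=\lambda_jq_j$ as polynomials. The constants satisfy the nontrivial linear condition $\sum_j\lambda_j\beta'_j=0$. Hence $\dim\ker\Phi_X\le c-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The dimension was computed at the start of this section. Almost all parameters have algebraically independent entries, and Proposition~\ref{prop:fiber} applies to them.
\end{proof}

\section{Optimization}\label{sec:opt}

We now connect tightness to training. The following lemma holds for every architecture.

\begin{lemma}\label{lem:tight}
For almost all $u\in\cV$, every local minimum of $\cL_u$ is tight.
\end{lemma}

\begin{proof}
Let $N=\dim\cV$. The pairs $(W,G)\in\cV\times\cV$ with $\td(W,G)<N$ lie in countably many real algebraic sets of dimension less than $N$. Their image under the $C^1$ map
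\begin{equation}\label{eq:gauss}
(W,G)\mapsto\nabla\ell(W)-G
\end{equation}
has measure zero. Take $u$ outside this image. Let $\theta$ be a local minimum of $\cL_u$, and put $W=\mu(\theta)$ and $G=\nabla\ell(W)-u$. Then $\td(W,G)\ge N$.

Choose an open box $U\ni\theta$ with rational vertices on which $\theta$ minimizes $\cL_u$. Every point of $Z:=U\cap\mu^{-1}(W)$ has the same loss as $\theta$, and so is a local minimum as well. Hence $G$ is orthogonal to the real vector space
\[
\mathcal T:=\sum_{\theta'\in Z}\im d_{\theta'}\mu .
\]
Let $F$ be the algebraic closure of $\QQ(W)$ in $\RR$. This field is real closed, and $Z$ is a semialgebraic set defined over it. By the Tarski--Seidenberg principle, a system of polynomial equations and inequalities over $F$ that has a real solution also has a solution in $F$ \cite[Chapter 4]{BCR98}. Applying this in small rational boxes shows that the points with coordinates in $F$ are dense in $Z$. Therefore $\mathcal T$, and hence $\mathcal T^\perp$, has a basis with entries in $F$. Expanding $G$ in a basis of $\mathcal T^\perp$ of this kind gives
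\[
N\le\td(W,G)\le\td(W)+N-\dim\mathcal T .
\]
Thus $\dim\mathcal T\le\dim T(W)$. By \eqref{eq:chain}, the complexified differentials satisfy $T(W)\subseteq\im d_{\theta'}\mu\subseteq\mathcal T\otimes\CC$ for all $\theta'\in Z$. Both inclusions must be equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
Let $\cM^\circ$ be the manifold of smooth real points of $\overline\cM$. Its normal bundle has dimension $N$. Its points $(W,G)$ that are mapped to $u$ by \eqref{eq:gauss} correspond to the critical points $W$ of $\ell-\langle u,\cdot\rangle$ on $\cM^\circ$. Such a critical point is nondegenerate exactly when $(W,G)$ is a regular point of the restriction of \eqref{eq:gauss} to the normal bundle. By Sard's theorem, all these critical points are nondegenerate for almost all $u$. Fix such a vector $u$ for which Lemma~\ref{lem:tight} also holds.

Let $\theta$ be a local minimum that is not of the second type. Then Propositions~\ref{prop:regular} and~\ref{prop:fiber} apply. So $\theta$ is regular, its fiber is its orbit, and $\ker d_\theta\mu$ is the tangent space of the orbit. The singular locus of $\overline\cM$ is defined over $\QQ$ and has dimension less than $\dim\cM$. By \eqref{eq:td}, it does not contain $W=\mu(\theta)$. Near $\theta$, the map $\mu$ is therefore a submersion to $\cM^\circ$, and $\cM$ contains a neighborhood of $W$ in $\overline\cM$.

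It follows that $W$ is a critical point of $\ell-\langle u,\cdot\rangle$ on $\cM^\circ$. The Hessian of $\cL_u$ at $\theta$ is the pullback of the nondegenerate Hessian at $W$, so its kernel is $\ker d_\theta\mu$. For the squared loss, the critical points on $\cM^\circ$ are isolated and form a semialgebraic set. Hence there are finitely many of them.
\end{proof}

\section{Nonlinear networks}\label{sec:nonlinear}

At a constant input, the Jacobian of a nonlinear network is an LCN. By Theorem~\ref{thm:dim}, it determines the filters up to a choice of basis in each hidden layer. A second Jacobian singles out the correct bases as eigenbases, in the manner of Jennrich's method for tensor decomposition \cite{Har70}. We need the following result on representations of the Kronecker quiver.

\begin{fact}[Kac \cite{Kac80}]\label{fact:kac}
Let $m\ge3$, and let $c,c'$ be positive integers with $c^2+c'^2<mcc'$. For generic matrices $M_1,\dots,M_m\in\CC^{c\times c'}$, the only pairs of matrices $(X,Y)$ with $XM_i=M_iY$ for all $i$ are the pairs $(\lambda I,\lambda I)$.
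\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Assume that $L\ge2$, the other case being trivial. A constant input produces constant signals in all layers. Let $p_l,p_l'\in\RR^{c_l}$ be the pre-activations of layer $l<L$ at the two inputs. Put $\Lambda_l=\diag\sigma'(p_l)$ and $\Lambda_l'=\diag\sigma'(p'_l)$, and let $\Lambda_L=\Lambda'_L=I$. By the chain rule, the two Jacobians are the convolutions with filters $\mu((A_l\Lambda_l)_l)$ and $\mu((A_l\Lambda'_l)_l)$. Almost all filters and biases have the following three properties.

First, for $l<L$ the matrices $\Lambda_l$ and $\Lambda'_l$ are invertible, and $\Lambda_l'^{-1}\Lambda_l$ has distinct diagonal entries. Indeed, if the two inputs of layer $l$ differ, then $(p_l,p'_l)$ is a surjective linear function of the filter and bias of that layer. Since $\sigma'$ is analytic and nonconstant, the claim holds for almost all $(p_l,p'_l)$, and so does $\sigma(p_l)\ne\sigma(p_l')$. We conclude by induction on $l$.

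Second, the fibers of $\mu$ through $(A_l\Lambda_l)_l$ and $(A_l\Lambda'_l)_l$ are single orbits. To see this, replace the biases of the hidden layers by the vectors $p_l$. This is a triangular change of variables that preserves volume. For fixed $p_l$ with all $\Lambda_l$ invertible, the map $(A_l)_l\mapsto(A_l\Lambda_l)_l$ is a linear isomorphism, so Theorem~\ref{thm:dim} applies. The second input is treated in the same way.

Third, the columns of $A_l$ for $l<L$, and the rows of $A_L$, are linearly independent over $\RR$. Moreover, for $1<l<L$ the $k_l^D$ coefficient matrices of $A_l$ satisfy the conclusion of Fact~\ref{fact:kac}. Its hypotheses hold because $k_l^D\ge4$ for a plain layer, while a compressing layer has $k_l\ge3$ and
\[
c_{l-1}/c_l+c_l/c_{l-1}<1+s_l^D\le k_l^D .
\]

Now mark the data of the second network with tildes. By the second property, there are $g,h\in\cG$ such that
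\[
\tilde A_l\tilde\Lambda_l=g_{l-1}^{-1}A_l\Lambda_lg_l,\qquad
\tilde A_l\tilde\Lambda'_l=h_{l-1}^{-1}A_l\Lambda'_lh_l .
\]
For $l<L$, the right sides have independent columns, so $\tilde\Lambda_l$ and $\tilde\Lambda'_l$ are invertible. Eliminating $\tilde A_l$ gives
\[
(h_{l-1}g_{l-1}^{-1})\,A_l=A_l\,\Gamma_l,\qquad
\Gamma_l:=\Lambda'_l\,h_l\,\tilde\Lambda_l'^{-1}\tilde\Lambda_l\,g_l^{-1}\Lambda_l^{-1}.
\]
Here $h_0g_0^{-1}$ and $\Gamma_L$ are identity matrices. By the third property, all the matrices $h_lg_l^{-1}$ and $\Gamma_l$ are scalar. So for $0<l<L$, conjugation by $g_l$ takes the diagonal matrix $\tilde\Lambda_l'^{-1}\tilde\Lambda_l$ to a nonzero multiple of $\Lambda_l'^{-1}\Lambda_l$. The latter has distinct diagonal entries, so $g_l$ is monomial. The theorem follows with $g'_l=\Lambda_lg_l\tilde\Lambda_l^{-1}$.
\end{proof}

\end{document}
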